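# Ancestral Edges and Optimal State Space Triangulations: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Bartels and Bilmes states that vertex elimination, supplemented by ancestral edges, can always reach a state space optimal triangulation of a mixed stochastic/deterministic network. We show that this is false as stated, using a network of nine binary variables. The statement becomes true, under the same hypotheses, if a deterministic variable may also be joined to a common neighbor of its parents. We give a short proof whose only outside ingredient is the characterization of triangulated graphs by perfect orderings. The new edges can be added automatically, so only ancestral edges have to be searched over. We also show that ancestral edges alone suffice to minimize the largest clique state space, and that they lose less than a factor of 2 in total state space when every deterministic variable has a parent. This factor is sharp.

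## 1 INTRODUCTION

Many Bayesian networks contain variables that are functions of their parents. Inference need not iterate over such a variable in a clique that holds all of its parents, so enlarging a clique can make it cheaper. Bartels and Bilmes [2] measure this effect as follows. Write $|v|$ for the **cardinality** of $v$ and $\mathrm{pa}(v)$ for its set of parents. A set $C$ **determines** $v$ if $v$ is deterministic and $\mathrm{pa}(v)\subseteq C$.

**Definition 1.** *The **state space** $S(C)$ of a clique $C$ is the product of $|v|$ over the $v\in C$ that $C$ does not determine. The state space $S(T)$ of a triangulation $T$ is the sum of $S(C)$ over its maximal cliques.*

Elimination can miss every triangulation that minimizes $S$. Theorem 10 of [2] asserts that allowing extra *ancestral* edges overcomes this whenever all cardinalities are at least 2. The claim is repeated in the abstract of the journal version [3], whose full text we have not consulted. Our definitions and theorem numbers refer to [2].

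That assertion cannot be proved as written, because it has a counterexample (Section 3). We prove a corrected form, for all the same networks, in Section 4. Section 5 determines how much of the original form survives.

The argument in [2] interpolates between nested triangulations one edge at a time, counts the change in state space in four cases, and invokes the theorem of [8] that minimal triangulations are elimination graphs. Our proof needs neither the interpolation nor that theorem, and one inequality replaces the four cases. We fix a perfect ordering of an optimal triangulation and delete the first edge that elimination fails to produce.

The idea of splitting one clique into two and comparing costs comes from [2, Lemma 12]. Edges whose ends have no earlier common neighbor are familiar in sparse matrix computation as the skeleton graph [7], and deleting fill-in edges from a given triangulation is studied in [4]. Closing a set of variables under functional dependencies, which we use in Theorems 6 and 8, is a standard database technique (see, for example, [1]).

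## 2 BACKGROUND

Throughout, all cardinalities are at least 2, and $G=(V,E)$ is the **moral graph** of the network, obtained by making each set $\{v\}\cup\mathrm{pa}(v)$ complete. A graph is **triangulated** if every cycle of length at least four has a chord. A **triangulation** of $G$ is a triangulated graph $T\supseteq G$ on $V$, and its edges outside $E$ are **fill-in edges**. It is **optimal** if it minimizes $S$. We use $+$ and $-$ for adding and removing edges or vertices.

To **eliminate** a vertex, join its remaining neighbors pairwise and then remove it. The **elimination graph** $\xi_\alpha(G)$ consists of $G$ and all edges created by eliminating the vertices in the order $\alpha$. Given $\alpha$, let $C_T(u)$ consist of $u$ and its later neighbors in $T$. The ordering is **perfect** for $T$ if every $C_T(u)$ is a clique. A graph is triangulated if and only if it has a perfect ordering [5, 9].

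**Definition 2** ([2]). *A pair $pc$ is **ancestral** in a graph $T\supseteq G$ if, for some deterministic $d$, the vertex $p$ is a parent of $d$ and $c$ is a non-parent neighbor of $d$ in $T$.*

Call $T$ an **ancestral elimination graph** if $T=\xi_\alpha(G+A)$ for some ordering $\alpha$ and some set $A$ of edges that are ancestral in $T$. As in [2], edges are judged in the finished triangulation. Theorem 10 of [2] says that some ancestral elimination graph is optimal.

We will repeatedly use one consequence of Definition 1. If $x\in C$ is not a parent of any deterministic vertex of $C$, then

$$
S(C-x)=\begin{cases}S(C)&\text{if } C \text{ determines } x,\\ S(C)/|x|&\text{otherwise.}\end{cases}\tag{1}
$$

## 3 ANCESTRAL VERSUS NON-ANCESTRAL

The proof in [2] rests on its Lemma 18, according to which an edge whose addition lowers the state space must be ancestral. This overlooks the first case of (1). Let a stochastic $a$ have a deterministic child $d$ and a stochastic child $x$, all binary. The moral graph has state space $2+4=6$. Adding the non-ancestral edge $dx$ lowers it to $4$.

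In that example elimination can still create the edge. The next one rules this out as well. Take a stochastic root $a$ and deterministic variables $d,e$ whose only parent is $a$. For $j=1,2$, take stochastic variables $x_j,y_j,z_j$ with

$$
\mathrm{pa}(x_j)=\{a,d\},\qquad \mathrm{pa}(y_j)=\{a,e\},\qquad \mathrm{pa}(z_j)=\{a,x_j,y_j\}.
$$

All nine variables are binary.

```
        z1
       /  \
      x1--y1
     /      \
    d        e
     \      /
      x2--y2
       \  /
        z2
```

Figure 1: The moral graph, omitting $a$, which is adjacent to every vertex shown.

**Theorem 3.** *In this network, no ancestral elimination graph is optimal.*

*Proof.* Every ancestral pair contains $a$, which is already adjacent to all other vertices. So no ancestral edge can be added at any stage, and we need only consider ordinary elimination graphs.

Every maximal clique of a triangulation contains $a$. It therefore costs $2^s$, where $s$ is its number of stochastic vertices. The triangulation $T^*$ with the two maximal cliques $\{a,d,e,x_j,y_j,z_j\}$ costs $32$.

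Suppose $S(T)\le 32$, and choose maximal cliques $K_j\supseteq\{a,x_j,y_j,z_j\}$ of $T$. They are distinct, since a common one would cost $128$. Each costs at least $16$, so neither has another stochastic vertex and there is no third maximal clique. The edges $dx_j$ and $ey_j$ must then lie in $K_j$, giving $T=T^*$. Thus $T^*$ is the unique optimum.

The first vertex eliminated receives no fill-in edge. In $T^*$, the fill-in edges $ex_j$, $dy_j$, $dz_j$ cover every vertex except $a$. But eliminating $a$ first produces the complete graph. Hence $T^*$ is not an elimination graph. □

The cardinalities of $a,d,e$ play no role here, since changing them only rescales all costs by a common factor.

## 4 ELIMINATION WITH FILIAL FILL-IN

An ancestral edge brings a parent into a clique containing its deterministic child. The example also needs the opposite move, which brings the child into a clique containing its parents.

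**Definition 4.** *A pair $dc$ of distinct vertices is **filial** in a graph $T\supseteq G$ if $d$ is deterministic and $c$ is adjacent in $T$ to every parent of $d$.*

With these edges allowed, we obtain the corrected main theorem. Its proof, and those of the remaining results, are in the Appendix.

**Theorem 5.** *Elimination with extra ancestral and filial edges can always reach an optimal triangulation. Specifically, let $T$ be an optimal triangulation with the fewest edges, and let $A$ be the set of its fill-in edges that are ancestral or filial in $T$. Then $T=\xi_\alpha(G+A)$ for every perfect ordering $\alpha$ of $T$.*

Without deterministic variables $A$ is empty, and we recover [2, Theorem 3].

The correction introduces no new choices into the search. Once the ancestral edges are selected, one can add all filial edges.

**Theorem 6.** *Some optimal triangulation has the form $T=\xi_\alpha(G+A+B)$, where the edges of $A$ are ancestral in $T$ and $B$ is the set of all filial pairs of $G+A$.*

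The search therefore still ranges over a set of ancestral edges and an ordering, as intended in [2].

## 5 ELIMINATION WITH ANCESTRAL FILL-IN ALONE

The original statement is correct if the sum in Definition 1 is replaced by a maximum.

**Theorem 7.** *Some ancestral elimination graph minimizes, over all triangulations, the largest state space of a maximal clique.*

For the sum, the worst case loss can be found exactly. Here we exclude deterministic variables without parents, which are constants.

**Theorem 8.** *If every deterministic variable has a parent, some ancestral elimination graph has state space less than twice the optimum. No constant smaller than 2 works, even for binary variables.*

## 6 CONCLUSION

An extra edge can lower the state space by giving a deterministic variable its parents, or by letting that variable enter a clique at no cost. Ancestral edges account for the first effect and filial edges for the second. Together with elimination they reach an optimum, as a single edge deletion shows. The filial edges require no search, and omitting them can cost a factor approaching 2.

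## A APPENDIX

Lemma 9 and the proof that follows it are the entire argument for the corrected main theorem.

**Lemma 9.** *Let $T$ be a triangulation with perfect ordering $\alpha$. Let $A$ be a set of its fill-in edges that includes all those ancestral in $T$. If $\xi_\alpha(G+A)\ne T$, then $T$ has a fill-in edge $uv\notin A$, with $u$ before $v$, such that for $C=C_T(u)$:*

*(a) $\alpha$ is perfect for $T-uv$, and every clique of $T$ containing $u$ and $v$ lies in $C$;*

*(b) neither $u$ nor $v$ is a parent of a deterministic vertex of $C$.*

*Proof.* Since $\alpha$ is perfect for $T$, eliminating in $G+A$ creates only edges of $T$. Among the edges of $T$ missing from $\xi_\alpha(G+A)$, choose $uv$ with its earlier end $u$ as early as possible. Then $uv\notin E\cup A$.

No vertex $w$ before $u$ is adjacent in $T$ to both $u$ and $v$. Otherwise $wu$ and $wv$ would not be missing, and eliminating $w$ would join $u$ to $v$. So every clique containing $u$ and $v$ lies in $C$. Also, no $C_T(w)$ with $w\ne u$ contains both, so $\alpha$ stays perfect when $uv$ is deleted. This gives (a).

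Suppose one end of $uv$ is a parent of a deterministic $d\in C$. If the other end is $d$ or a parent of $d$, then $uv\in E$. Otherwise the other end is a non-parent neighbor of $d$, so $uv\in A$. Both are impossible, which gives (b). □

*Proof of Theorem 5.* Suppose $\xi_\alpha(G+A)\neq T$, and take $uv$ and $C$ from Lemma 9. By (a), $T-uv$ is a triangulation and $C$ is the only maximal clique of $T$ containing $uv$. So each maximal clique of $T-uv$ is $C-u$, or $C-v$, or a maximal clique of $T$ other than $C$.

The clique $C$ determines neither $u$ nor $v$, since otherwise $uv$ would be in $E$ or filial. By (b) and (1),

$$
S(T-uv)\;\le\; S(T)-S(C)+\frac{S(C)}{|u|}+\frac{S(C)}{|v|}\;\le\; S(T).
$$

Thus $T-uv$ is optimal and has fewer edges than $T$, a contradiction. □

For Theorems 6 and 8 we use two standard facts [6]. First, the maximal cliques of a triangulated graph can be arranged in a **junction tree**, in which the cliques containing any given vertex form a subtree. Second, given any tree of sets with this property, making each set complete gives a triangulated graph whose maximal cliques are among those sets.

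Call a triangulation **closed** if all of its filial pairs are edges.

**Lemma 10.** *An optimal triangulation with the most edges is closed.*

*Proof.* Let $dc$ be filial in such a triangulation $T$. In a junction tree of $T$, add $d$ to every clique containing $\mathrm{pa}(d)$. These cliques form a subtree, and one of them already contains $d$, so the subtree property is preserved. No set becomes more expensive, so the resulting triangulation $T'\supseteq T$ is optimal. Hence $T'=T$. Since $\{c\}\cup\mathrm{pa}(d)$ is a clique of $T$, the pair $dc$ is an edge of $T'$. □

*Proof of Theorem 6.* Among closed optimal triangulations, choose $T$ with the fewest edges. Let $\alpha$ be perfect for $T$, and let $A$ be its set of ancestral fill-in edges.

Every filial pair of $G+A$ is filial in $T$. Conversely, let $dc$ be filial in $T$. It is an edge of $T$, so each edge $pc$ with $p\in\mathrm{pa}(d)$ is ancestral and lies in $G+A$. Hence $dc$ is filial in $G+A$. It follows that $G+A+B$ is $G$ together with exactly the ancestral and filial fill-in edges of $T$.

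If $\xi_\alpha(G+A+B)\ne T$, the proof of Theorem 5 gives an optimal triangulation $T-uv$ with $uv$ not filial in $T$. This triangulation is still closed, contradicting the choice of $T$. □

*Proof of Theorem 7.* Take a minimizer $T$ with the fewest edges, a perfect ordering $\alpha$ of $T$, and its set $A$ of ancestral fill-in edges. If $\xi_\alpha(G+A)\ne T$, apply Lemma 9. The only possible new maximal cliques of $T-uv$ are $C-u$ and $C-v$. By (1), both cost at most $S(C)$. So $T-uv$ is a minimizer with fewer edges, a contradiction. □

*Proof of Theorem 8, upper bound.* Take a closed optimal $T$ and root a junction tree of it. For a non-root clique $K$, let $K'$ be the next clique toward the root and put $R(K)=K\setminus K'$. At the root put $R(K)=K$. These blocks partition $V$. Call $K$ **anchored** if $R(K)$ contains a parent of a deterministic vertex of $K$.

Let $\alpha$ list the vertices block by block, with $R(K)$ before $R(K')$, and with each anchored block starting at such a parent. For $u\in R(K)$, the subtree property shows that $C_T(u)$ is $K$ minus the vertices of $R(K)$ before $u$. In particular, $\alpha$ is perfect for $T$.

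Starting from $H=T$, repeatedly delete the edge supplied by Lemma 9, taking $A$ to be the current set of ancestral fill-in edges. The ordering stays perfect, and the process ends at an ancestral elimination graph $H\subseteq T$. Two properties hold throughout.

1. $S(C_H(w))\le S(C_T(w))$ for all $w$. Deleting $uv$ changes only $C_H(u)$, which loses $v$, and (b) and (1) apply.
2. Every anchored $K$ remains a clique. If $u,v\in K$, then (a) gives $K\subseteq C_H(u)$. So $u$ is the first vertex of $K$, contradicting (b).

Each maximal clique of the final $H$ equals $C_H(u)$ for its first vertex $u$. Charge its cost to the $K$ with $u\in R(K)$, noting that $C_H(u)\subseteq K$. By property 2, an anchored $K$ is charged at most $S(K)$.

Now let $K$ be unanchored, and suppose it determines some $d\in R(K)$. Then $\emptyset\ne\mathrm{pa}(d)\subseteq K\setminus R(K)$, so $K'$ exists and contains $\mathrm{pa}(d)$. As $T$ is closed, $d\notin K'$ is adjacent to all of $K'$, contradicting the maximality of $K'$. So $K$ determines no vertex of $R(K)$. By (1), each successive removal of a vertex of $R(K)$ at least halves the cost. By property 1, the charge to $K$ is at most

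$$
\sum_{u\in R(K)}S(C_T(u))\le S(K)\sum_{i=0}^{|R(K)|-1}2^{-i}<2S(K).
$$

Summing over $K$ gives $S(H)<2S(T)$. □

*Proof of Theorem 8, sharpness.* We use the path criterion [10, Lemma 4]: $vw$ is an edge of $\xi_\alpha(G)$ if and only if $G$ has a path from $v$ to $w$ whose interior vertices all precede both ends.

Let $k$ be large. Take a stochastic root $a$, deterministic variables $d_1,\dots,d_k$ with sole parent $a$, and $k^2$ disjoint groups of stochastic variables. Each group consists of $x_1,\dots,x_k$ with $\mathrm{pa}(x_i)=\{a,d_i\}$, and of $z_{ij}$ for $i<j$ with $\mathrm{pa}(z_{ij})=\{a,x_i,x_j\}$. All variables are binary.

As in Theorem 3, no ancestral edge can be added, and a maximal clique with $s$ stochastic vertices costs $2^s$. Completing $\{a,d_1,\dots,d_k,x_1,\dots,x_k\}$ for each group gives a triangulation of cost at most

$$
k^2\,(2^{k+1}+8k^2).\tag{2}
$$

Let $H=\xi_\alpha(G)$ for any $\alpha$, and let $t$ be the first of $a,d_1,\dots,d_k$. Call a group *early* if all its $x_i$ precede $t$, and *late* otherwise. In $G$, the $x_i$ of a group form a clique containing a neighbor of $t$. By the path criterion, each late group therefore contributes a vertex to the clique $C_H(t)$. If at least $2k$ groups are late, then $S(H)\ge4^k$.

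Otherwise more than $k^2-2k$ groups are early. Consider one of them, indexed so that $x_1,\dots,x_k$ are eliminated in that order. The set $Q_i=\{a,d_i,x_i,\dots,x_k\}$ lies in $C_H(x_i)$, so it is a clique.

A path in $G$ from $x_i$ whose interior precedes $x_i$ has its interior inside the group. It cannot end in another group. Nor can it end at $d_j$ with $j>i$, since it would have to pass through $x_j$. Hence the sets $Q_i$ of all the early groups lie in pairwise distinct maximal cliques of $H$. Each $Q_i$ has $k-i+2$ stochastic vertices, so

$$
S(H)\ge (k^2-2k)(2^{k+2}-4).\tag{3}
$$

For large $k$, $4^k$ exceeds the right side of (3), so (3) holds for every $\alpha$. The ratio of this bound to (2) tends to 2. □
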